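\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]

\title{\Large\textbf{Shape theory with an unknown elliptical generator}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This work determines what the shapes of landmark figures reveal about a noncentral elliptical model whose generator is unknown. Consider a scatter matrix $\Sigma\otimes\Theta$, a mean of full rank, and $N\ge 2K+2$ landmarks in $K\ge2$ dimensions. The shape law then determines the mean, $\Sigma$ and $\Theta$, up to scale factors and a common rotation. There is exactly one exception, which is planar and is produced by Student's law with two degrees of freedom. The part of the generator that reflection shapes determine is found exactly. For an unrestricted scatter matrix and at least twelve planar landmarks, either the mean shape is identified or every mean shape is compatible with the shape law. With more landmarks, the same alternative holds for reflection shapes in every dimension when the scatter is generic. No moment or smoothness conditions are imposed, and strongly consistent estimators follow.
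\end{abstract}

\section{Introduction}

In the perturbation model of \citet{G91}, a figure of $N$ landmarks in $K$ dimensions is a mean figure plus an error, and it is seen only after an unknown translation, rotation and change of scale. The exact law of its shape was obtained for Gaussian errors by \citet{DM91} and \citet{GM93}; see \citet{KW10} for likelihood estimation in the plane. \citet{DC10} consider elliptical errors with scatter $\Sigma\otimes\Theta$ and generator $h$. They expand shape densities in zonal polynomials, estimate the mean, and choose among three generators from shape data. Their reduction multiplies the figure by $\Theta^{-1/2}$, so it treats $\Theta$ as known.

Behind this programme lies a question that a density formula does not answer: if neither the scatter nor the generator is known, do shapes determine the mean shape at all? The positive results known to us restrict one of the two. For isotropic planar errors the Procrustes mean recovers the mean shape (\citet{KM97}, \citet{L98}). It fails to do so for non isotropic errors, and simulations indicate that it also fails in three dimensions (\citet{H11}). \citet{L93} allows correlated landmarks, with Gaussian errors and with size observed. The closest works are \citet{LM02} and \citet{DC17}, which study identifiability and moment estimators for elliptical errors. Both retain the size of the figure, and the moment equations involve constants of a specified generator.

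This work answers the question when size is discarded and both the scatter and the generator are unknown.
\begin{enumerate}
\item For scatter $\Sigma\otimes\Theta$, a mean of full rank and $N\ge2K+2$, the mean, $\Sigma$ and $\Theta$ are identified apart from one explicit exception. Outside that exception we list all such models with a given reflection shape law (Theorems \ref{th:kron} and \ref{th:orient}).
\item For arbitrary scatter, $K=2$ and $N\ge12$, the mean shape is identified if and only if the shape law is not that of a centred Gaussian figure (Theorem \ref{th:plane}, Corollary \ref{cor:central}).
\item For any $K$ and $N$ large enough, the mean reflection shape is identified for every scatter if a certain transform of the generator is not algebraic. For generic scatter it is identified if and only if the generator does not imitate the Cauchy law (Theorem \ref{th:general}, Corollary \ref{cor:central}).
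\end{enumerate}
The proofs use no series of zonal or invariant polynomials. They rest on a probability that can be recovered from the shape law and that factorises, for every generator, into a determinant and one unknown function of one variable.

Section \ref{sec:main} establishes this principle. Section \ref{sec:refl} applies it to reflection shapes and section \ref{sec:excl} to shapes excluding reflection. Section \ref{sec:central} shows that the exceptions really occur, section \ref{sec:est} gives the estimators, and section \ref{sec:models} treats particular generators and the mouse vertebra design.

\section{Main principle and the profile of a generator}\label{sec:main}

After translation is removed by a sub Helmert matrix, a figure is an $n\times K$ matrix with $n=N-1$. We also regard it as a vector of $\R^d$, $d=nK$, with Euclidean norm $|\cdot|$. Throughout, $K\ge2$ and $n\ge2K+1$. The \emph{shape} of $X$ is its class under $X\mapsto cX\Gamma$, with $c>0$ and $\Gamma\in SO(K)$. The \emph{reflection shape} allows $\Gamma\in O(K)$.

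An elliptical figure has the form $\mu+R\,\Omega^{1/2}U$, where $\Omega$ is a positive definite $d\times d$ matrix, $U$ is uniform on the unit sphere, and $R>0$ is independent of $U$. Division by $R$ does not alter the shape, so we work with
\begin{equation}\label{eq:model}
X=w\mu+\Omega^{1/2}U,\qquad w=1/R .
\end{equation}
A \emph{model} consists of $\mu$, $\Omega$ and any law of $w$ on $[0,\infty)$ with $\Pb(w>0)>0$. The \emph{rescalings} $(\mu,w)\mapsto(c\mu,w/c)$ and $(\mu,\Omega)\mapsto(c\mu,c^2\Omega)$, $c>0$, preserve the shape law. A shape law is \emph{central} if it arises from a model with $\mu=0$, or equivalently from a centred Gaussian figure. When two models are compared, the objects of the second carry a tilde.

Put $\rho^2=\langle\mu,\Omega^{-1}\mu\rangle$ and define the \emph{profile}
$$
\Psi(x)=\Pb(U_1^2+U_2^2>xw^2)=\Ex(1-xw^2)_+^{d/2-1},\qquad x\ge0 .
$$
It is continuous, convex and nonincreasing, it is $C^1$ on $(0,\infty)$, and $\Psi(x)<\Psi(0)=1$ for $x>0$. If $RU$ has density $h(|z|^2)$, then
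\begin{equation}\label{eq:weyl}
\Psi(x)=\frac{\pi^{d/2}}{\Gamma[d/2]}\int_x^\infty(v-x)^{d/2-1}h(v)\,dv .
\end{equation}
The Gaussian profile is $e^{-x/2}$, and that of Student's law with $\nu$ degrees of freedom is $(1+x/\nu)^{-\nu/2}$. We call a model \emph{of type $t_\nu$} if, for some $s>0$,
$$
\Psi(x)=(1+sx)^{-\nu/2}\quad\text{for }0\le x\le\rho^2 .
$$

For a linear map $A$ from $\R^d$ to a Euclidean space, write $m(A)=A\mu$, $\Omega(A)=A\Omega A'$ and
\begin{gather*}
p(A)=\det(I+\Omega(A)),\qquad \phi(A)=m(A)'(I+\Omega(A))^{-1}m(A),\\
L(A)=p(A)^{-1/2}\,\Psi(\phi(A)).
\end{gather*}
Since $\phi(A)=\max_v\{2\langle A'v,\mu\rangle-\langle A'v,\Omega A'v\rangle-|v|^2\}$, we have $0\le\phi\le\rho^2$, and
\begin{equation}\label{eq:reach}
\lim_{t\to\infty}\phi(tA)=\rho^2\quad\text{if $\Omega^{-1}\mu$ lies in the range of $A'$.}
\end{equation}
We call $A$ \emph{centred} if $A\mu=0$, and we call $A$ and $A_0$ \emph{uncorrelated} if $A\Omega A_0'=0$. If $A\neq0$, then $AX\ne0$ almost surely.

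We shall often \emph{cancel} an independent factor. Let $\eta>0$ have $\Ex\eta^s<\infty$ for small $|s|$, and let it be independent of $\xi,\tilde\xi>0$. If $\xi\eta$ and $\tilde\xi\eta$ have the same law, so do $\xi$ and $\tilde\xi$, because the characteristic function of $\log\eta$ is analytic and has isolated zeros. The same holds for joint laws with further variables independent of $\eta$.

The next lemma is the main principle. For Gaussian errors it reduces to the classical Laplace transform of a quadratic form.

\begin{lem}\label{lem:product}
Let $A_0$ be a centred map onto $\R^q$, $q\ge2$, uncorrelated with $A$, and put $u=\Omega(A_0)^{-1/2}A_0X$. Then $u/|u|$ is uniform and independent of $(AX,|u|)$, and
$$
\Pb\bigl(u_1^2+u_2^2>|AX|^2\bigr)=L(A).
$$
For given $q$, the law of $|AX|/|u|$ and the function $t\mapsto L(tA)$ determine each other.
\end{lem}
\begin{proof}
After a rotation of $U$, the vector $u$ consists of its first $q$ coordinates and $AX$ does not involve them. This gives the independence.

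Write $AX=wm(A)+Sz$, where $z=(U_3,\dots,U_d)'$ and $SS'=\Omega(A)$. By Archimedes' projection theorem, $z$ is uniform in the unit ball of $\R^{d-2}$. As $u_1^2+u_2^2=1-|z|^2$, the event in question is
$$
|z|^2+|wm(A)+Sz|^2<1 .
$$
The left side has quadratic part $I+S'S$ and minimum $w^2\phi(A)$. For fixed $w$ the event is therefore an ellipsoid inside the ball, of relative volume $p(A)^{-1/2}(1-w^2\phi(A))_+^{d/2-1}$. Now average over $w$.

Finally, $L(tA)=\Pb(t^2|AX|^2/|u|^2<\beta)$, where $\beta=(u_1^2+u_2^2)/|u|^2$ is an independent factor that can be cancelled.
\end{proof}

Let $\Pi_\mu$ denote the operator $x\mapsto\langle\mu,x\rangle\mu$. For Cauchy errors, the second part of the next lemma is a version of the known link between Cauchy and angular Gaussian laws; see \citet{KT91}.

\begin{lem}\label{lem:line}
For fixed $\mu$ and $\Omega$, the law of the line $\R X$ depends only on the restriction of $\Psi$ to $[0,\rho^2]$. For a model of type $t_1$ it is the law of the line through a centred Gaussian vector with covariance $\Omega+s\Pi_\mu$. Both statements pass to the reflection shape, and to the shape if $K$ is even.
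\end{lem}
\begin{proof}
For the first statement we may take $\Omega=I$ and $\mu=\rho e_1$. Write $X=(X_1,u)$. The line is described by $u/X_1$. By Lemma \ref{lem:product} this vector is spherical, and the law of its length is determined by $L$.

For type $t_1$ we may therefore take $U=G/|G|$ and $w=\sqrt s\,|\zeta|/|G|$, with independent standard Gaussian $G\in\R^d$ and $\zeta\in\R$. Indeed, this $w$ has profile $\Ex e^{-sx\zeta^2/2}=(1+sx)^{-1/2}$. Then $X$ spans the same line as $\sqrt s\,\zeta\mu+\sign(\zeta)\,\Omega^{1/2}G$, which has the stated Gaussian law. The last sentence holds because $-I_K$ belongs to the group concerned.
\end{proof}

A \emph{real contrast} is a map $X\mapsto a'X\in\R^K$ with $a\in\R^n$. For $K=2$ we regard $X$ as a vector of $\C^n$, and a \emph{complex contrast} is a map $X\mapsto\sum a_jX_j\in\C=\R^2$ with $a\in\C^n$. In both cases the map is also denoted by $a$, and it is onto when $a\ne0$. Let $\A_\ell$ be the real vector space of stacks of $\ell$ contrasts of one kind. A ratio $|AX|/|a_0X|$ is a function of the reflection shape for real contrasts, and of the shape for complex ones.

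\begin{lem}\label{lem:recover}
Let two models have the same reflection shape law (real contrasts) or the same shape law (complex contrasts).
\begin{enumerate}
\item Suppose that in both models the contrast $a_0\ne0$ is centred and uncorrelated with $A\in\A_\ell$, and that $\Omega(a_0)$ and $\tilde\Omega(a_0)$ have the same eigenvalues. Then $L(A)=\tilde L(A)$.
\item If $\dim\A_1>2K+2K^2\max(\ell,2)$, then $L=\tilde L$ on $\A_\ell$ after a rescaling of the second model.
\end{enumerate}
\end{lem}
\begin{proof}
1. In the notation of Lemma \ref{lem:product}, $|a_0X|^2=|u|^2\eta$. The factor $\eta$ is independent of $(AX,|u|)$, and its law depends only on the eigenvalues of $\Omega(a_0)$. Cancel it from $|AX|^2/|a_0X|^2$ and apply Lemma \ref{lem:product}.

2. Here ``centred'' and ``uncorrelated'' refer to both models. Being centred imposes at most $2K$ linear conditions on a contrast. Being uncorrelated with a given contrast imposes at most $2K^2$. So any $\max(\ell,2)$ contrasts are uncorrelated with some nonzero centred contrast.

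We now use the argument of \citet{K67}. For centred $a\ne0$ let $\xi_a$ be the squared length of an $N_K(0,\Omega(a))$ vector, and put $\kappa_a(s)=\log\Ex\xi_a^s-\log\Ex\tilde\xi_a^s$ for small $|s|$. Let $a_0,a_1,a_2$ be nonzero, centred and pairwise uncorrelated. Writing $U=G/|G|$ shows that the two ratios $|a_iX|^2/|a_0X|^2$ have the joint law of $\xi_{a_i}/\xi_{a_0}$, with independent $\xi$'s. Hence
$$
\kappa_{a_0}(-s-t)+\kappa_{a_1}(s)+\kappa_{a_2}(t)=0,
$$
so the three functions are equal and linear.

Every uncorrelated pair of nonzero centred contrasts extends to such a triple, and any two centred contrasts are uncorrelated with a third. Thus $\kappa_a$ is a linear function that does not depend on $a$, and a rescaling makes it zero. Then $\xi_a$ and $\tilde\xi_a$ have the same law. The Laplace transform $\det(I+2t\Omega(a))^{-1/2}$ shows that $\Omega(a)$ and $\tilde\Omega(a)$ have the same eigenvalues, and part 1 applies to every $A\in\A_\ell$.
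\end{proof}

The identity $L=\tilde L$ contains two arbitrary profiles. The last lemma shows that it forces them to be regular. Put $f=-2\log\Psi$.

\begin{lem}\label{lem:rigid}
Suppose that $L=\tilde L$ on a vector space $\A$ of linear maps, and that $d\phi\wedge d\tilde\phi\not\equiv0$ on $\A$. Then $f$ is real analytic on
$$
\mathcal I=\{x:\ 0\le x<\sup\nolimits_{\A}\phi,\ \Psi(x)>0\},
$$
the endpoint $0$ included, and $\dot f(0)>0$. Moreover $\Psi$ is algebraic on $\mathcal I$, that is, $Q(x,\Psi(x))=0$ for a nonzero polynomial $Q$. The same holds for the second model.

The hypothesis $d\phi\wedge d\tilde\phi\not\equiv0$ holds if the quadratic forms $|m(A)|^2$ and $|\tilde m(A)|^2$ are linearly independent.
\end{lem}
\begin{proof}
On the open set $\mathcal O$ where $L,\phi,\tilde\phi>0$ we have
\begin{equation}\label{eq:basic}
\log p+f(\phi)=\log\tilde p+\tilde f(\tilde\phi).
\end{equation}
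Differentiation gives $\dot f(\phi)\,d\phi\wedge d\tilde\phi=d\log(\tilde p/p)\wedge d\tilde\phi$. So $\dot f(\phi)=J$ on $\mathcal O$, outside a proper algebraic set, where $J$ is an even rational function.

For generic $A$, both $J(\sqrt tA)$ and
$$
x(t)=\phi(\sqrt tA)=t\,m(A)'(I+t\Omega(A))^{-1}m(A)
$$
are rational in $t$, and $\dot x>0$ on $[0,\infty)$. Hence $\dot f$ agrees, off a finite set, with a function meromorphic on $\mathcal I\cap[0,x(\infty))$. A pole would make $f$ unbounded near a point of $\mathcal I$, so there is none. These intervals exhaust $\mathcal I$, which proves analyticity. Convexity of $\Psi$ gives $\dot f(0)>0$.

Next choose a point of $\mathcal O$ and an affine plane through it on which $(\phi,\tilde\phi)$ are local coordinates. Along the algebraic curve $\tilde\phi=\text{const}$ in this plane, $\Psi(\phi)^2$ is a constant multiple of $p/\tilde p$. So $\Psi$ is algebraic on a subinterval of $\mathcal I$, and hence on $\mathcal I$.

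Finally, $b=|m|^2$ and $\tilde b=|\tilde m|^2$ are the lowest terms of $\phi$ and $\tilde\phi$. If $d\phi\wedge d\tilde\phi\equiv0$, then $db\wedge d\tilde b\equiv0$. Euler's identity gives $b\,d\tilde b=\tilde b\,db$, so $b$ and $\tilde b$ are linearly dependent.
\end{proof}

In the setting of this lemma, suppose that $\sup_\A\phi=\rho^2$ and $\Psi(x)=(1+sx)^{-\nu/2}$ near $0$. Analyticity and continuity then show that the model is of type $t_\nu$.

\section{Reflection shape identifiability}\label{sec:refl}

We begin with the model of \citet{DC10},
\begin{equation}\label{eq:kron}
X=w\mu+\Sigma^{1/2}U\Theta^{1/2},
\end{equation}
where $\Sigma$ ($n\times n$) and $\Theta$ ($K\times K$) are positive definite. The rescalings now include $(\Sigma,\Theta)\mapsto(c\Sigma,\Theta/c)$. Call the model \emph{exceptional} if $K=2$, $\Theta$ is a multiple of $I_2$, and the model is of type $t_2$.

\begin{thm}\label{th:kron}
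Let $N\ge2K+2$, and let \eqref{eq:kron} be a non exceptional model with $\mu$ of rank $K$. A second model of the form \eqref{eq:kron}, with any mean and any law of $\tilde w$, has the same reflection shape law if and only if, after rescalings,
$$
\tilde\mu=\mu\Gamma,\qquad\tilde\Sigma=\Sigma,\qquad\tilde\Theta=\Gamma'\Theta\Gamma,\qquad\tilde\Psi=\Psi\ \text{ on }[0,\rho^2]
$$
for some $\Gamma\in O(K)$.
\end{thm}
\begin{proof}
Sufficiency follows from Lemma \ref{lem:line}. For necessity put $E=\{a\in\R^n:a'\mu=0\}$.

\emph{Step 1: normalisation.} Let $\G$ be the set of $n\times n$ matrices $\gamma$ with $|\det\gamma|=1$ for which $\gamma X$ and $X$ have the same reflection shape law. It is a closed group, and it is the same for both models.

It is also bounded. Otherwise some sequence $\gamma_j/|\gamma_j|$ tends to a singular $\gamma\neq0$, and $\gamma X$ has the reflection shape law of $X$. This is impossible, since a nonzero contrast of $\gamma X$ vanishes identically. So $\G$ is compact, and after a linear change of the rows we have $\G\subset O(n)$.

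For $0\ne a\in E$, the involution $\gamma=I-2\Sigma aa'/(a'\Sigma a)$ satisfies $\gamma\mu=\mu$ and $\gamma\Sigma\gamma'=\Sigma$. It lies in $\G$, so it is symmetric, and $\Sigma a$ is parallel to $a$. Thus $\Sigma$ is scalar on $E$ and $O(E)\subset\G$. The same holds for $\tilde E$. Rescale so that
$$
\Sigma a=a\ \ (a\in E),\qquad\tilde\Sigma a=a\ \ (a\in\tilde E),\qquad\det\Theta=\det\tilde\Theta=1 .
$$
In Steps 2--5 we assume that $E\cap\tilde E$ contains $K$ orthonormal vectors $a_1,\dots,a_K$.

\emph{Step 2: recovery of $L$.} The rows $a_i'X$ form a matrix $Y=V\Theta^{1/2}$, where $V$ is distributed as a $K\times K$ block of $U$. Let $Y_1$ and $V_1$ be the first rows. The reflection shape statistic $|Y_1|^2/|\det Y|^{2/K}$ is the product of $|V_1|^2/|\det V|^{2/K}$ and $\eta=V_1\Theta V_1'/|V_1|^2$. These factors are independent, by the right invariance of $V$.

Cancelling the first factor shows that $\eta$ has the same law in both models. Its product with an independent $\chi^2_K$ variable has Laplace transform $\det(I+2t\Theta)^{-1/2}$. So $\Theta$ and $\tilde\Theta$ have the same eigenvalues $\theta_j$.

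By Lemma \ref{lem:recover}(1), $L=\tilde L$ on the space $\A$ of maps $X\mapsto a'X$, where $a$ is an $n\times n$ matrix with columns in $a_1^\perp$. This hyperplane contains the columns of both means and is invariant under $\Sigma$ and $\tilde\Sigma$. We restrict all matrices to it. By \eqref{eq:reach}, $\sup_\A\phi=\rho^2$.

\emph{Step 3: terms of degree one and two.} These play the role of the two moments used by \citet{L93}. Put $B=\mu\mu'$, $C=\mu\Theta\mu'$ and $\tau_k=\tr\Theta^k$. Both $p$ and $\phi$ are rational functions of the symmetric matrix $T=aa'$, and $p=\prod_j\det(I+\theta_j\Sigma T)$. With $Q_S(T)=\tr(STST)$,
$$
\log p=\tau_1\tr\Sigma T-\tfrac12\tau_2Q_\Sigma(T)+O(|T|^3),\qquad
\phi=\tr BT-\tr(CT\Sigma T)+O(|T|^3).
$$
Suppose that $\log p+g(\phi)=\log\tilde p+\tilde g(\tilde\phi)$ near $T=0$, where $g=g_1x+g_2x^2+\cdots$ and $\tilde g$ are analytic. Put $D=g_1C/\tau_2$ and $\tilde D=\tilde g_1\tilde C/\tau_2$. The linear terms give
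\begin{equation}\label{eq:one}
\tau_1\Sigma+g_1B=\tau_1\tilde\Sigma+\tilde g_1\tilde B .
\end{equation}
The quadratic term on the left is $-\frac12\tau_2(Q_{\Sigma+D}-Q_D)+g_2(\tr BT)^2$. Evaluate it at $T=eb'+be'$ with $e=a_2$. Here $Q_S(T)=2(b'Se)^2+2(e'Se)(b'Sb)$, while $\Sigma e=e$ and $Be=De=0$ in both models. As $b$ is arbitrary,
\begin{equation}\label{eq:two}
\Sigma+D=\tilde\Sigma+\tilde D .
\end{equation}
The remaining quadratic terms give
\begin{equation}\label{eq:three}
Q_D(T)-Q_{\tilde D}(T)=\frac2{\tau_2}\left\{\tilde g_2(\tr\tilde BT)^2-g_2(\tr BT)^2\right\}.
\end{equation}
Note also that $B=\tilde B$ and $C=\tilde C$ imply $\tilde\mu=\mu\Gamma$ and $\tilde\Theta=\Gamma'\Theta\Gamma$ with $\Gamma\in O(K)$, because $\mu$ has rank $K$.

\emph{Step 4: the case $d\phi\wedge d\tilde\phi\equiv0$.} Since $\phi$ is a submersion at $T=0$, we have $\tilde\phi=\chi(\phi)$ near $0$, with $\chi=\chi_1x+\cdots$ analytic. As $L=\tilde L$, the ratio $\tilde p/p$ is a function of $\phi$ for small positive definite $T$. Hence $d\log(\tilde p/p)\wedge d\phi\equiv0$, and $\log\tilde p=\log p+g(\phi)$ near $0$ with $g$ analytic.

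Apply Step 3 with $\tilde g=0$. The right side of \eqref{eq:three} is a quadratic form of rank at most one, whereas $Q_C$ has rank $K(K+1)/2\ge3$. So $g_1=0$, and \eqref{eq:one} gives $\Sigma=\tilde\Sigma$. Therefore $p=\tilde p$ and $\Psi(\phi)=\tilde\Psi(\tilde\phi)$. In particular $\tilde\mu\ne0$.

Now apply Step 3 with $g=\chi$ and $\tilde g(x)=x$. Equations \eqref{eq:one} and \eqref{eq:two} give $\tilde B=\chi_1B$ and $\tilde C=\chi_1C$, so $\chi_1>0$. A rescaling of $(\tilde\mu,\tilde w)$ makes $\chi_1=1$. The three matrix relations of the theorem follow. Then $\phi=\tilde\phi$, and so $\Psi=\tilde\Psi$ on $[0,\rho^2]$.

\emph{Step 5: the case $d\phi\wedge d\tilde\phi\not\equiv0$.} We show that the model is exceptional. By Lemma \ref{lem:rigid}, Step 3 applies with $g=f$ and $\tilde g=\tilde f$. Rescale $(\mu,w)$ and $(\tilde\mu,\tilde w)$ so that $g_1=\tilde g_1=1$. If $C=\tilde C$, then \eqref{eq:two} and \eqref{eq:one} give $\Sigma=\tilde\Sigma$ and $B=\tilde B$. This would imply $\phi=\tilde\phi$, so $C\ne\tilde C$.

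Two positive semidefinite matrices are simultaneously diagonal after a congruence. So let $C=\diag(c_i)$, with $c_i=1$ for $i\le K$ and $c_i=0$ otherwise, and let $\tilde C=\diag(r_i)$. By \eqref{eq:three}, the form
$$
Q_C(T)-Q_{\tilde C}(T)=\sum_{i,j}(c_ic_j-r_ir_j)T_{ij}^2
$$
has a nonzero coefficient for at most two pairs $i\le j$.

If $r_i=1$ for all $i\le K$, then $r_l>0$ for some $l>K$, and the three pairs $(1,l)$, $(2,l)$, $(l,l)$ occur. So we may assume $r_1\ne1$. Then $(1,1)$ occurs, and for each $2\le j\le K$ at least one of $(1,j)$ and $(j,j)$ occurs. Hence $K=2$ and exactly two pairs occur.

By \eqref{eq:three}, the linear forms $\tr BT$ and $\tr\tilde BT$ span the same plane as the two coordinates that occur. Since $B$ has the same range as $C$, we have $B_{22}>0$. The two coordinates are therefore $T_{11}$ and $T_{22}$. It follows that $r_1r_2=1$, that $r_l=0$ for $l>2$, and that
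$$
B=\diag(\beta_1,\beta_2,0,\dots),\qquad\tilde B=\diag(r_1\tilde\beta_1,r_2\tilde\beta_2,0,\dots).
$$
On the first two coordinates $C^{-1}B$ is similar to $\Theta^{-1}$, and likewise for the second model. So both $\{\beta_i\}$ and $\{\tilde\beta_i\}$ equal $\{\theta_1^{-1},\theta_2^{-1}\}$.

Put $\lambda=\tau_1/\tau_2$. Equations \eqref{eq:one} and \eqref{eq:two} give $B-\lambda C=\tilde B-\lambda\tilde C$, so
$$
\beta_1-\lambda=r_1(\tilde\beta_1-\lambda).
$$
If $\theta_1\ne\theta_2$, then $\lambda$ lies strictly between $\theta_1^{-1}$ and $\theta_2^{-1}$. The signs then force $\beta_1=\tilde\beta_1$ and $r_1=1$, a contradiction. Thus $\Theta=\tilde\Theta=I_2$, and $B=C$ and $\tilde B=\tilde C$ are not proportional.

Write $1/\Psi=1+\sum_{k\ge1}\psi_kx^k$. For a small vector $a$, with $\sigma=a'\Sigma a$ and $b=a'Ba$,
$$
1/L(a)=1+\sigma+\psi_1b+\sum_{k\ge2}\psi_k\,b^k(1+\sigma)^{1-k}.
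$$
The terms of degree two in $a$ agree in the two models, so the sums over $k\geq2$ agree. If $k\ge2$ were the least index with $(\psi_k,\tilde\psi_k)\ne(0,0)$, we would get $\psi_kb^k=\tilde\psi_k\tilde b^k$, which is impossible. So $\Psi=(1+\psi_1x)^{-1}$ near $0$, and the model is of type $t_2$. It is exceptional, contrary to hypothesis.

\emph{Step 6: removal of the assumption.} As $n>2K$, there is a nonzero $a_0\in E\cap\tilde E$. Suppose that $b\in\tilde E\setminus E$, and let $b_0$ be its orthogonal projection on $E$. By Step 1, the Lie algebra of $\G$ contains $a_0b'-ba_0'$ and $a_0b_0'-b_0a_0'$, and hence their difference. So $\G$ contains the rotation $\gamma$ through a right angle in the plane of $a_0$ and $b-b_0$.

Now $\gamma E\ne E$ and $\dim(E\cap\gamma E)=n-K-1\ge K$. Steps 2--5 apply to $X$ and $\gamma X$, and show that $\mu$ and $\gamma\mu$ have the same column space. This contradicts $\gamma E\ne E$. Hence $\tilde E\subset E$, and $\dim(E\cap\tilde E)\ge n-K>K$, as required.
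\end{proof}

We turn to the general model \eqref{eq:model}. The first step is to absorb the linear term of $f$ into the scatter.

\begin{lem}\label{lem:absorb}
Let $L=\tilde L$ on $\A_K$ (real contrasts) or on $\A_1$ (complex contrasts), and let the forms $|m(a)|^2$ and $|\tilde m(a)|^2$ be linearly independent. Put $s=\dot f(0)$ and $\Lambda=\Omega+s\Pi_\mu$, and define $\tilde\Lambda$ likewise. There are convergent series $g=\sum_{k\ge2}g_kx^k$ and $\tilde g=\sum_{k\ge2}\tilde g_kx^k$ such that
\begin{equation}\label{eq:absorbed}
\log\det(tI+\Lambda(a))+g\bigl(m(a)'(tI+\Lambda(a))^{-1}m(a)\bigr)
\end{equation}
is the same in both models, for $a$ in any bounded set of contrasts and all large $t$. If $g=0$, the first model is of type $t_1$; likewise for the second.
\end{lem}
\begin{proof}
Lemma \ref{lem:rigid} applies. Replacing $\Omega$ by $\Lambda$ changes $p$ to $p(1+s\phi)$ and $\phi$ to $\phi/(1+s\phi)$. Define $g$ by
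$$
g\bigl(x/(1+sx)\bigr)=f(x)-\log(1+sx).
$$
Then \eqref{eq:absorbed} equals $K\log t-2\log L(a/\sqrt t)$. If $g=0$, then $\Psi=(1+sx)^{-1/2}$ near $0$. By \eqref{eq:reach}, $\sup\phi=\rho^2$: use the $K$ columns of $\Omega^{-1}\mu$ in the real case, and its complex conjugate in the complex case. So the model is of type $t_1$.
\end{proof}

Call $\Omega$ \emph{regular} if every subspace of $\R^n$ of codimension $2K$ contains a contrast $a$ for which the $K\times K$ matrix $\Omega(a)$ has distinct eigenvalues.

For $n>4K$, every $\Omega$ outside a proper algebraic set is regular. To see this, consider the complex symmetric $\Omega$ for which the discriminant of $\Omega(a)$ vanishes on some complex subspace of codimension $2K$. They form an algebraic set, because the Grassmannian is projective. This set omits $I_n\otimes\Theta$ when $\Theta$ has distinct eigenvalues, because $a'a$ cannot vanish on a subspace of dimension greater than $n/2$.

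\begin{thm}\label{th:general}
Let two models \eqref{eq:model} have the same reflection shape law, and let their means be nonzero and of different reflection shapes.
\begin{enumerate}
\item If $N\ge4K^2+2K+2$, then $\Psi$ is algebraic on some interval $[0,\varepsilon)$.
\item If $N\ge2K^3+2K+2$ and $\Omega$ is regular, then both models are of type $t_1$.
\end{enumerate}
\end{thm}
\begin{proof}
The forms $|m(a)|^2=a'\mu\mu'a$ and $|\tilde m(a)|^2$ are linearly independent. Part 1 follows from Lemma \ref{lem:recover}(2) with $\ell=1$ and Lemma \ref{lem:rigid}.

For part 2 use Lemma \ref{lem:recover}(2) with $\ell=K$, and then Lemma \ref{lem:absorb}. Suppose that $k\ge2$ is the least index with $(g_k,\tilde g_k)\ne(0,0)$. Choose $a_0$, centred in both models, such that $\Lambda(a_0)=\Omega(a_0)$ has distinct eigenvalues $\lambda_i$. By \eqref{eq:absorbed}, $\tilde\Lambda(a_0)$ has the same eigenvalues. Let $v_i$ and $\tilde v_i$ be corresponding orthonormal eigenvectors. For a contrast $b$ put
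$$
\varphi(t)=\sum_i\frac{\langle v_i,m(b)\rangle^2}{t+\lambda_i},
$$
and define $\tilde\varphi$ likewise. At $a=a_0+\varepsilon b$, \eqref{eq:absorbed} gives
$$
\det(tI+\tilde\Lambda(a))-\det(tI+\Lambda(a))
=\varepsilon^{2k}\bigl(g_k\varphi^k-\tilde g_k\tilde\varphi^k\bigr)\prod_i(t+\lambda_i)+O(\varepsilon^{2k+1}).
$$
The coefficient of $\varepsilon^{2k}$ on the left is a polynomial in $t$. The product has simple zeros and $k\ge2$, so the poles of order $k$ cancel:
$$
g_k\langle v_i,m(b)\rangle^{2k}=\tilde g_k\langle\tilde v_i,\tilde m(b)\rangle^{2k},\qquad i=1,\dots,K .
$$
Take absolute values and $k$-th roots, and sum over $i$. This gives $|g_k|^{1/k}|m(b)|^2=|\tilde g_k|^{1/k}|\tilde m(b)|^2$ for all $b$, contradicting linear independence. So $g=\tilde g=0$.
\end{proof}

\section{Distributions excluding reflection}\label{sec:excl}

When reflections are not filtered out, the orientation of the mean in model \eqref{eq:kron} is identified too.

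\begin{thm}\label{th:orient}
Under the hypotheses of Theorem \ref{th:kron}, equality of the shape laws implies the relations of that theorem with $\Gamma\in SO(K)$. For even $K$ the converse holds.
\end{thm}
\begin{proof}
The converse follows from Lemma \ref{lem:line}. For the direct part, apply Theorem \ref{th:kron}. Change the rows so that $\Sigma=I$ and $\mu$ consists of a nonsingular $K\times K$ block $m$ above zeros. Split $U$ accordingly into $z$ and $u\in\R^q$, $q=(n-K)K$. The blocks of $X$ are $y=wm+z\Theta^{1/2}$ and $u\Theta^{1/2}$.

The pair $(\det y/|y|^K,\ |y|/|u\Theta^{1/2}|)$ is a function of the shape. The factor $|u\Theta^{1/2}|/|u|$ is independent of $(y,|u|)$ and has the same law in both models, so it can be cancelled. Put $j=(q-K)/2-1>0$. For $t>0$, the expectation of a bounded variable
$$
J(t)=\Ex\left[\frac{\det y}{|u|^K}\Bigl(1-t\frac{|y|^2}{|u|^2}\Bigr)_+^{j}\right]
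$$
is therefore the same in both models. The density of $z$ is $c|u|^{q-2}$, where $|u|^2=1-|z|^2$, so
$$
J(t)=c\,\Ex\int\det y\;\bigl(1-|z|^2-t|y|^2\bigr)_+^j\,dz .
$$

After a rotation, $\Theta$ is diagonal. For fixed $w$, the weight in this integral is then symmetric in each column of $y$ separately about the point $wm(I+t\Theta)^{-1}$. By multilinearity, $\det y$ may be replaced by $w^K\det m/\det(I+t\Theta)$. Thus $J(t)$ is nonzero and has the sign of $\det m$ for small $t$. The second model has $m\Gamma$ in place of $m$, so $\det\Gamma=1$.
\end{proof}

In the plane the general model can be settled with no condition on the scatter.

\begin{thm}\label{th:plane}
Let $K=2$ and $N\ge12$. If two models \eqref{eq:model} with nonzero means of different shapes have the same shape law, then that law is central.
\end{thm}
\begin{proof}
Use complex contrasts. Here $\dim\A_1=2n>20$, and $m(a)$ and $\tilde m(a)$ are independent complex linear forms. So Lemmas \ref{lem:recover}(2) and \ref{lem:absorb} apply.

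Let $Z$ be centred Gaussian with covariance $\Lambda$. Define the Hermitian form $H(a)=\frac12\Ex|aZ|^2$ and the complex quadratic form $P(a)=\frac12\Ex(aZ)^2$. Then $\Lambda(a)$ acts on $\C$ by $v\mapsto Hv+P\bar v$. The coefficient of $1/t$ in \eqref{eq:absorbed} gives $H=\tilde H$. With $z=1/(t+H)$, it follows that
\begin{equation}\label{eq:plane}
\log(1-|P|^2z^2)+g\left(\frac{|m|^2z-\mathrm{Re}(\bar Pm^2)z^2}{1-|P|^2z^2}\right)
\end{equation}
is the same in both models. Its coefficients of $z^2$ and $z^3$ are
$$
g_2|m|^4-|P|^2\qquad\text{and}\qquad m\bar m\left\{g_3m^2\bar m^2-g_2(\bar Pm^2+P\bar m^2)\right\}.
$$

Suppose first that $g_2=\tilde g_2=0$. Then $|P|=|\tilde P|$ and the logarithms cancel. A least $k$ with $(g_k,\tilde g_k)\neq(0,0)$ would give $g_k|m|^{2k}=\tilde g_k|\tilde m|^{2k}$, which is impossible. So $g=0$, and the law is central by Lemmas \ref{lem:absorb} and \ref{lem:line}.

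By symmetry we may now assume $g_2\ne0$. The equality of the $z^3$ coefficients is a polynomial identity, so $a$ and $\bar a$ may be treated as independent variables. Fix $a$ with $m(a)=1$ and $\tilde m(a)=0$, and let $\bar a$ vary. This shows that $P=\kappa m^2$ for a constant $\kappa$. Hence \eqref{eq:plane} has the form $F(|m|^2z)$, with $F$ analytic and $F(0)=0$.

If $\tilde g_2=0$, take $a$ with $m(a)=0$ and $\tilde m(a)=1$. The expression \eqref{eq:plane} of the second model then vanishes. Its $z^2$ coefficient gives $\tilde P(a)=0$, and what remains is $\tilde g(z)=0$. The law is again central.

If $\tilde g_2\ne0$, the second expression is likewise $\tilde F(|\tilde m|^2z)$. Taking $m(a)=1$ and $\tilde m(a)=0$ gives $F=0$. So $L(a)=(1+H(a))^{-1}$ for small $a$. Choose an $H$-orthonormal basis $a_1,\dots,a_n$ with $m(a_j)=0$ for $j\ge2$. By the analyticity in Lemma \ref{lem:rigid}, $L(ta_1)=(1+t^2)^{-1}$ for all $t$.

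Since $P=\kappa m^2$, the centred map giving $u=(a_2X,\dots,a_nX)$ has scatter $I$ and is uncorrelated with $a_1$. This holds for $\Lambda$, and hence for $\Omega$. The shape is described by $u/(a_1X)\in\C^{n-1}$. By Lemma \ref{lem:product} this vector is spherical, and its law is determined by $L(ta_1)$. The model with mean zero, Hermitian form $H$ and $P=0$ has these same properties and the same $L(ta_1)$. So it has the same shape law.
\end{proof}

\section{Central case}\label{sec:central}

For a model with $\mu\ne0$, say that the mean shape is \emph{identified} if no model \eqref{eq:model} with a nonzero mean of another shape has the same shape law. Define this likewise for reflection shapes.

\begin{cor}\label{cor:central}
A central reflection shape law is generated by Cauchy models with every nonzero mean. For even $K$ the same holds for a central shape law. Consequently:
\begin{enumerate}
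\item For $K=2$ and $N\ge12$, the mean shape is identified if and only if the shape law is not central.
\item For $N\ge2K^3+2K+2$ and regular $\Omega$, the following are equivalent: the mean reflection shape is not identified; the model is of type $t_1$; the reflection shape law is central.
\end{enumerate}
\end{cor}
\begin{proof}
Let the central law have scatter $\Omega_0$. Given $\mu$, the matrix $\Omega_0-s\Pi_\mu$ is positive definite for small $s>0$, and Lemma \ref{lem:line} applies. Combine this with Theorems \ref{th:plane} and \ref{th:general}(2).
\end{proof}

\begin{cor}
For an exceptional model with $\mu$ of rank two, there are models of the form \eqref{eq:kron} with the same shape law and a different mean reflection shape.
\end{cor}
\begin{proof}
Let $\Theta=I_2$. By Lemma \ref{lem:line} we may take $U=G/|G|$ and $w=\sqrt s\,|\zeta|/|G|$, where $\zeta$ is now standard Gaussian in $\R^2=\C$. Multiply $X\in\C^n$ by $|G|\zeta/|\zeta|$. The result is a circular complex Gaussian vector with covariance $2(\Sigma+s\mu\mu^*)$. Its shape has the complex angular Gaussian law of \citet{K97}.

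Let $S$ be a non orthogonal real $2\times2$ matrix near $I_2$ with $\det S=1$. In real notation, replace $\mu$ by $\mu S$ and $\Sigma$ by $\Sigma+s\mu(I-SS')\mu'$. Both the real and the imaginary part of that covariance are unchanged, but the reflection shape of the mean is different.
\end{proof}

\section{Consistent estimation}\label{sec:est}

\begin{cor}
Normalise $|\mu|=\det\Sigma=\det\Theta=1$. There is an estimator, based on $M$ independent shapes and on no knowledge of the generator, that converges almost surely to $(\mu,\Sigma,\Theta)$ modulo $SO(K)$ under the hypotheses of Theorem \ref{th:kron}. In model \eqref{eq:model}, the mean shape, or the mean reflection shape, has an estimator that is strongly consistent wherever it is identified.
\end{cor}
\begin{proof}
Let $(\varphi_j)$ be dense in the unit ball of continuous functions on the compact shape space, and put $\delta(Q,Q')=\sum_j2^{-j}|Q\varphi_j-Q'\varphi_j|$. Let $Q$ be the true law and $Q_M$ the empirical law. Then $\Ex\,\delta(Q,Q_M)\le M^{-1/2}$, and the bounded differences inequality gives $\delta(Q,Q_M)=o(M^{-1/3})$ almost surely.

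Allow $w=\infty$, and assign to it the shape of $\mu$. The shape law is then continuous in the matrices and in the law of $w$, which now ranges over a compact set. Fix a countable dense family of normalised models. Among those whose shape law is within $M^{-1/3}$ of $Q_M$, take the first that minimises $\tr\Sigma+\tr\Theta$ to within $1$.

Almost surely, models arbitrarily near the true one qualify for all large $M$. So the estimates stay in a compact set, and every limit point has shape law $Q$. In such a limit $w$ has no mass at $\infty$, because $Q$ has no atoms. Nor is $w$ identically zero, since Theorem \ref{th:kron} excludes a competitor with mean zero. Theorem \ref{th:orient} now identifies every limit point.

For model \eqref{eq:model}, normalise $|\mu|=\det\Omega=1$ and minimise $\tr\Omega$. A limit with $w=0$ is excluded by Corollary \ref{cor:central}.
\end{proof}

\section{Some particular models}\label{sec:models}

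The next result covers the Gaussian, contaminated Gaussian, Kotz, Bessel and logistic generators. The competing model is unrestricted.

\begin{cor}
Let $N\ge4K^2+2K+2$. Suppose that $h$ is real analytic on $(0,\infty)$ and that all moments of $R$ are finite. Then the mean reflection shape is identified for every $\mu\ne0$ and every $\Omega$.
\end{cor}
\begin{proof}
Split the integral \eqref{eq:weyl} at $b>x$ and substitute $v=x+t(b-x)$ in the first part. This shows that $\Psi$ is analytic on $(0,\infty)$. It is positive, and it decays faster than any power.

If $\Psi$ were algebraic on an interval, it would satisfy $\sum_jQ_j(x)\Psi(x)^j=0$ on $(0,\infty)$, with polynomials $Q_j$ and $Q_0\ne0$. Letting $x\to\infty$ would give $Q_0(x)\to0$, a contradiction. Now apply Theorem \ref{th:general}(1).
\end{proof}

By Theorem \ref{th:kron}, reflection shapes determine exactly the restriction of $\Psi$ to $[0,\rho^2]$. For even $d$, and so for all planar data, this has a simple meaning.

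\begin{cor}\label{cor:generator}
Let $d$ be even and $\rho>0$. Two generators have the same profile on $[0,\rho^2]$ if and only if $h=\tilde h$ almost everywhere on $[0,\rho^2]$ and
$$
\int_{\rho^2}^\infty v^j\bigl(h(v)-\tilde h(v)\bigr)\,dv=0,\qquad j=0,\dots,\tfrac d2-1 .
$$
\end{cor}
\begin{proof}
Differentiating \eqref{eq:weyl} $d/2$ times recovers $h$ on $[0,\rho^2]$. The part of the integral beyond $\rho^2$ is a polynomial in $x$. Its coefficients are nonzero multiples of the integrals $\int_{\rho^2}^\infty v^jh(v)\,dv$, $0\le j<d/2$.
\end{proof}

\subsection{Example: Mouse vertebra}

The data analysed by \citet{DC10} have $N=6$ and $K=2$, so Theorems \ref{th:kron} and \ref{th:orient} apply when the mean landmarks are not collinear. Their three generators, the Gaussian and two of Kotz type, have profiles equal to a polynomial times $e^{-x/2}$. None is of type $t_2$. Under any of them, the shapes determine the mean shape, $\Sigma$ and $\Theta$ up to scale and rotation, even if the analyst assumes nothing about $h$. In particular, $\Theta$ can be estimated and need not be supplied in advance.

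Corollary \ref{cor:generator} limits what a choice of generator can establish. Here $d=10$, so beyond $\rho^2$ the shapes determine only the five integrals of $v^jh(v)$ with $j\le4$. The error variance involves $j=5$. Add a small multiple of $v^{-6}$ to the Gaussian generator on $(\rho^2,\infty)$, and restore those five integrals by a small correction on a compact subinterval. The result is a generator with infinite variance and exactly the Gaussian shape law. A criterion such as BIC can therefore rank the members of a given list of generators, but no sample of shapes can establish that the landmark errors have light tails.

Some questions remain open. We do not claim that the bounds on $N$ are optimal; for $K=3$, Theorem \ref{th:kron} needs $8$ landmarks, while the two parts of Theorem \ref{th:general} need $44$ and $62$. For $K\ge3$ and unrestricted scatter, we have treated only the reflection shape of the mean, and we have not classified the models that combine a non regular $\Omega$ with an algebraic profile. No rate of convergence is given for the estimators.

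\end{document}
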